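\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\xa}{\boldsymbol{x}_{avg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\nn}[1]{\left\|#1\right\|_{\E}}

\begin{document}

\title{The Worst-Case Excess Error of Model Merging:\\ Matching Bounds, Non-Linearity, and Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model merging averages experts that were fine-tuned separately from one pretrained model. Li et al.\ recently bounded the excess error of the merged model for smooth non-convex losses with bounded gradient noise, bounded task heterogeneity and a Polyak--\L{}ojasiewicz (PL) inequality. Their proof covers only short fine-tuning, and there the bound exceeds the error of the pretrained model. Under the standard global PL condition we obtain three results. (i) We bound the excess error for every learning rate $\eta\le 1/L$ and arbitrary task-specific step counts and batch sizes. (ii) We determine the worst-case excess error \emph{up to absolute constants at every common fine-tuning length}, for balanced weights, a mildly restricted learning rate and condition numbers $\kappa$ above an absolute constant. The curve is U-shaped. Its minimum has order $\Delta^{\kappa/(\kappa+1)}(\nu^2/L)^{1/(\kappa+1)}$, where $\Delta$ is the initial error and $\nu^2=\zeta^2+L\eta\sigma^2/b$ combines heterogeneity and gradient noise. (iii) The lower bound also holds for TIES and DARE. For identical tasks with $n$ samples each, full-batch fine-tuning and a PL population risk, the best rate is $n^{-1/(\kappa+1)}$, however many experts are merged.
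\end{abstract}

\begin{IEEEkeywords}
Model Merging, Excess Error, One-Shot Averaging, PL Condition, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}

A single pretrained model is now routinely fine-tuned into many task-specific experts. Merging methods such as Model Soups \cite{soups} and Task Arithmetic \cite{ta} combine these experts directly in parameter space. Longer fine-tuning improves each expert, but it need not improve their average \cite{li,zhou,kozodoi}. This raises a quantitative question: \textit{how small can the error of the merged model be guaranteed to be, and how does that guarantee depend on the way the experts were trained?}

Li, Tang, Zhang, Wang, Yin and Shen \cite{li} study this question for $L$-smooth non-convex losses and heterogeneous hyperparameters. Their main result \cite[Theorem~3]{li} bounds the excess error by a stability term plus an optimization term. Its proof requires $\eta K\le 1/(8L)$, where $\eta$ is the learning rate and $K$ the number of steps. In that range, for uniform weights, the bound is at least $32$ times the excess error of the pretrained model. Outside that range it can fail (Proposition~\ref{prop:compare}). No lower bound is given.

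We replace this theorem by a two-sided estimate. Let $T=\eta K$, let $\mu$ be the PL constant, and put $\kappa=L/\mu$. Let $\Delta$ be the initial excess error, and put $\nu^2=\zeta^2+L\eta\sigma^2/b$, where $\zeta$ measures task heterogeneity and $\sigma^2/b$ is the mini-batch variance. Under the conditions of Theorem~\ref{thm:tight}, the worst-case excess error of the merged model is within absolute constant factors of
\begin{equation}\label{eq:psi}
\Psi(T)=\underbrace{\Delta e^{-2\mu T}}_{\text{under-training}}
+\underbrace{R_*\min\{L(T-T_*)_+,\kappa\}}_{\text{separation}}
+\underbrace{L\nu^2T^2}_{\text{drift}},
\end{equation}
where
\begin{equation}\label{eq:star}
\Lambda=\ln\frac{L\Delta}{\nu^2},\qquad T_*=\frac{\Lambda}{2(L+\mu)},\qquad
R_*=\Delta^{\frac{\kappa}{\kappa+1}}\Big(\frac{\nu^2}{L}\Big)^{\frac1{\kappa+1}} .
\end{equation}
Our contributions are the following.
\begin{itemize}
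\item \textbf{An Upper Bound for Every Fine-Tuning Length.} Theorem~\ref{thm:upper} allows any $\eta\le1/L$ and task-specific steps, batch sizes, sample sizes and weights. For uniform weights, in the range covered by the proof in \cite{li}, it is at most $3/\kappa$ times the bound given there.
\item \textbf{A Matching Lower Bound.} Theorem~\ref{thm:tight} shows that each term of \eqref{eq:psi} is attained in dimension at most five, by heterogeneity alone and by gradient noise alone. On one fixed problem, no choice of step counts gets below order $R_*$.
\item \textbf{Non-Linear Merging and Scaling Laws.} TIES and DARE obey the same lower bound (Corollary~\ref{cor:nonlinear}). We also identify the worst-case optimal stopping time, a critical batch size, and the exact exponent of the sample size (Section~\ref{sec:laws}).
\end{itemize}
Table~\ref{tab} compares these results with \cite{li}.

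\begin{table}[ht]
\centering
\caption{The earlier bound and the present results.}\label{tab}
\begin{tabular}{l|l|l}
\toprule
\textbf{Aspect} & \textbf{Li et al.\ \cite{li}} & \textbf{This paper}\\
\midrule
Learning rate in the upper bound & $\eta=\sqrt{N/\bar K}$ and $\eta K_i\le 1/(8L)$ & any $\eta\le 1/L$, any $K_i$\\
PL inequality & at the merged point & global; not needed when $\eta K_i\le1/(8L)$\\
Best guarantee, uniform weights & at least $32\kappa\Delta$ & order $R_*$\\
Lower bound & none & matching at every common $K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Model Merging Methods}

\textbf{Linear methods} average the experts \cite{soups} or add scaled task vectors to the pretrained weights \cite{ta}. \textbf{Non-linear methods} first edit the task vectors. TIES \cite{ties} trims small entries and resolves sign conflicts, while DARE \cite{dare} drops entries at random and rescales the others. Experiments show that briefly trained experts can merge as well as converged ones \cite{zhou}, and that loss barriers between experts grow with training time \cite{kozodoi}.

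\noindent\textbf{Open Questions:} How much can over-training cost under standard assumptions, and can non-linear rules lower that cost in the worst case?

\subsection{Theoretical Advancement in Model Merging}

First, some analyses address merging directly. The closest is \cite{li}, whose formulation we adopt. It combines on-average stability \cite{leiying} with the convergence analysis of \cite{fednova}. Zhou et al.\ \cite{zhou} compare task arithmetic with joint gradient descent to second order in the learning rate. Moayedikia \cite{moa} bounds the loss caused by adding given task vectors to an expert.

Second, merging by averaging is local SGD with one communication round. For \emph{convex} losses, sharp or nearly sharp rates are known \cite{woodworth,glasgow,patel}, as are stability-based risk bounds \cite{leisunliu}. Convexity ensures that the average is no worse than the experts are on average. This is the property that fails in our setting.

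Third, under the PL condition, Haddadpour and Mahdavi \cite{hm} analyze repeated averaging. Spiridonoff et al.\ \cite{sop} prove an asymptotic linear speedup for one-shot averaging. They assume a common objective that has a unique minimizer and is twice continuously differentiable near it. Hou et al.\ \cite{hou} note that averaging can inflate the error without convexity, and avoid it in their PL analysis by sampling one client at a time.

Several of our tools are classical. Exponential bounds on the divergence of trajectories appear in \cite{hardt}, and comparison with a joint trajectory appears in \cite{zhou}. The descent inequality for biased gradients is as in \cite{as}. Path-length bounds go back to \L{}ojasiewicz; see \cite{gupta,lzb}. Balancing an expansion rate against a contraction rate is a standard source of H\"older exponents in dynamics. Our noise construction borrows the idea of a Brownian ratchet \cite{reimann}, and is related to the iterate bias of \cite{glasgow}.

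\noindent\textbf{Open Questions:} To our knowledge, no earlier work gives matching bounds for one-shot averaging on PL objectives, even at a single optimally chosen training length. We give them at all lengths.

\section{Problem Formulation}

There are $N\ge2$ tasks. Task $i$ has a dataset $\mathcal D_i$ of $n_i$ i.i.d.\ samples from $\mathcal P_i$, and the datasets are independent. The population and empirical risks are
\[
F_i(\x)=\E_{z\sim\mathcal P_i}\ell(\x;z),\quad f_i(\x)=\frac1{n_i}\sum_{z\in\mathcal D_i}\ell(\x;z),\quad F=\frac1N\sum_iF_i,\quad f=\frac1N\sum_if_i,
\]
and we assume that $F$ is finite. We allow $n_i=\infty$, which means that $f_i=F_i$ and that batches consist of fresh samples. Each expert starts from the pretrained point $\x_0$ and runs SGD:
\[
\x_i^0=\x_0,\qquad \x_i^{k+1}=\x_i^k-\eta\boldsymbol g_i^k\quad(0\le k<K_i),\qquad \xa=\sum_i\lambda_i\x_i^{K_i}.
\]
Here $\boldsymbol g_i^k$ is the average gradient at $\x_i^k$ over a batch of size $b_i$. Given the data, all batches are drawn independently.

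\textbf{Excess Error.} Let $f_*=\inf f$. As in \cite{li}, the excess error is
\[
\cE(\x)=F(\x)-f_*=\underbrace{F(\x)-f(\x)}_{\text{generalization gap}}+\underbrace{f(\x)-f_*}_{\text{optimization error}} .
\]
The deterministic function $\bE(\x)=F(\x)-\E f_*=\E[f(\x)-f_*]$ is nonnegative, and $\E\cE(\xa)=\E\bE(\xa)$. Throughout, $\Delta\ge\bE(\x_0)$.

\begin{definition}[Reference path]
Let $\y^0=\x_0$ and $\y^{k+1}=\y^k-\eta\nabla F(\y^k)$. This path does not depend on the data.
\end{definition}

We write $\nn{X}=(\E\|X\|^2)^{1/2}$, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Theoretical Analysis}

We state the assumptions, derive the upper bound, and then show that it is tight. All proofs are in the Appendix.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\ell(\cdot;z)$ is nonnegative and has an $L$-Lipschitz gradient.
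\end{assumption}
\begin{assumption}[Bounded Variance]\label{a:var}
Given the data and the past, $\boldsymbol\xi_i^k=\boldsymbol g_i^k-\nabla f_i(\x_i^k)$ has mean zero and second moment at most $\sigma_i^2/b_i$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{a:het}
$\E\sup_{\x}\|\nabla f_i(\x)-\nabla f(\x)\|^2\le\zeta_i^2$.
\end{assumption}
\begin{assumption}[Coefficients]\label{a:coef}
The weights are deterministic, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.
\end{assumption}
\begin{assumption}[PL Condition]\label{a:pl}
For some $\mu\in(0,L]$, almost surely $\|\nabla f(\x)\|^2\ge2\mu(f(\x)-f_*)$ for all $\x$.
\end{assumption}

\begin{remark}
\textbf{(Relation to the Assumptions of \cite{li}):} There are two differences. First, Assumption~\ref{a:het} has the supremum inside the expectation. This makes explicit that the bound is applied at data-dependent iterates, as it also is in \cite{li}.

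Second, Assumption~\ref{a:pl} is the standard PL condition \cite{karimi}, whereas \cite{li} imposes it only at $\xa$, with constant $C=1/(2\mu)$. That version cannot yield an error that decays with $K$. Indeed, let every loss be $\frac\Delta2(1+\cos(x\sqrt{2L/\Delta}))$. For $\eta\le1/L$, the gradient step maps the interval between a maximum and the next minimum onto itself. So for each $K$ some starting point reaches the inflection point at step $K$. There the inequality holds with $C=1/L$, and the error is $\Delta/2$. Our improvement in the range treated by \cite{li} uses no PL condition at all.
\end{remark}

\subsection{Excess Error of Model Merging Method}

Let $v_i=\sup_{\x}\E\|\nabla f_i(\x)-\nabla F_i(\x)\|^2$. This is the largest per-sample gradient variance divided by $n_i$. Put
\[
\nu_i^2=\zeta_i^2+\frac{L\eta\sigma_i^2}{b_i},\qquad
v=\frac1{N^2}\sum_iv_i,\qquad
h^2=\Big(\sum_i\big|\lambda_i-\tfrac1N\big|\zeta_i\Big)^2+\sum_i\lambda_i^2v_i .
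\]

\begin{lemma}[\textbf{Excess error via the reference path}]\label{lem:ref}
Let Assumptions~\ref{a:smooth}--\ref{a:pl} hold and $\eta\le1/L$. For every integer $s\ge0$,
\begin{gather}
\bE(\y^s)\le O_s:=\big(1-\mu\eta(2-L\eta)\big)^s\Delta+\eta s v,\label{eq:Os}\\
\sqrt{\E\cE(\xa)}\le\sqrt{O_s}+\sqrt{L/2}\,\nn{\xa-\y^s}.\label{eq:reduce}
\end{gather}
\end{lemma}

We split each expert's run at step $s$. Before that step we bound its deviation from the reference path. Afterwards we bound only the distance that it can still travel.

\textbf{(I). Upper Bound of the Early Deviation:}

\begin{theorem}\label{thm:dev}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold, and put $t_k=\min\{\eta k,1/L\}$. For $k\le K_i$,
\[
\nn{\x_i^k-\y^k}\le(1+\eta L)^k\delta_i(k),\qquad \delta_i(k):=2\zeta_it_k+\sigma_i\sqrt{\eta t_k/b_i}\le 3\nu_i/L .
\]
\end{theorem}

\textbf{(II). Upper Bound of the Remaining Path:} The PL condition stops this exponential growth. The next bound is only linear in time, although the gradients are both biased and noisy.

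\begin{theorem}\label{thm:path}
Let Assumptions~\ref{a:smooth}--\ref{a:het} and~\ref{a:pl} hold, with $\eta\le1/L$ and $s\le K_i$. Put $\tau_i=\eta(K_i-s)$. Then
\[
\eta\sum_{k=s}^{K_i-1}\nn{\nabla f_i(\x_i^k)}\le\sqrt{8\min\{\tau_i,1/\mu\}\;\E[f(\x_i^s)-f_*]}+3\nu_i\tau_i .
\]
Without Assumption~\ref{a:pl}, this holds with the minimum replaced by $\tau_i$.
\end{theorem}

\textbf{(III). Upper Bound of Excess Error:}

\begin{theorem}\label{thm:upper}
\textbf{(Heterogeneous Hyperparameters)} Let Assumptions~\ref{a:smooth}--\ref{a:pl} hold and $\eta\le1/L$. Fix any integer $0\le s\le\min_iK_i$. Put $A=(1+\eta L)^s$, $\delta_i=\delta_i(s)$ and $\tau_i=\eta(K_i-s)$. Then
\[
\sqrt{\E\cE(\xa)}\le\sqrt{O_s}+\sqrt{L/2}\,(I_0+I_1+I_2),
\]
where
\begin{align*}
I_0&=\eta sh+\eta\Big(\sum_i\lambda_i^2K_i\sigma_i^2/b_i\Big)^{1/2},\qquad\qquad I_1=(A-1)\sum_i\lambda_i\delta_i,\\
I_2&=\sum_i\lambda_i\Big[\sqrt{8\min\{\tau_i,1/\mu\}}\,\big(\sqrt{O_s}+\sqrt{L/2}\,A\delta_i\big)+3\nu_i\tau_i\Big].
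\end{align*}
For $s=0$, with the minimum replaced by $\tau_i$, Assumption~\ref{a:pl} is not needed.
\end{theorem}

\textbf{(IV). Matching Lower Bound:} Fix $L,\mu,\Delta,\zeta,\sigma,b,\eta,N$ and the weights. Let $\mathcal C$ be the class of all problems that satisfy Assumptions~\ref{a:smooth}--\ref{a:pl} with $\zeta_i=\zeta$, $\sigma_i=\sigma$, $b_i=b$ and $\bE(\x_0)\le\Delta$. The dimension and the sample sizes are arbitrary. Let $W(K)$ be the supremum of $\E\cE(\xa)$ over $\mathcal C$ when all $K_i=K$. Put $\nu^2=\zeta^2+L\eta\sigma^2/b$, and recall \eqref{eq:psi} and \eqref{eq:star}.

\begin{theorem}\label{thm:tight}
\textbf{(Worst-Case Excess Error)} There are absolute constants $\kappa_0,c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
\kappa\ge\kappa_0,\qquad\max_i\lambda_i\le\tfrac12,\qquad0<\nu^2\le L\Delta,\qquad\eta L(1+\Lambda)\le c_0 .
\end{equation}
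\begin{enumerate}
\item[(a)] For every $K\ge0$, with $T=\eta K$,
\[
W(K)\asymp\Delta e^{-2\mu T}+R_*\min\{L(T-T_*)_+,\kappa\}+L\nu^2T^2 .
\]
\item[(b)] We have $W(\lfloor T_*/\eta\rfloor)\lesssim R_*$. Conversely, one problem in $\mathcal C$ satisfies $\E\cE(\xa)\gtrsim R_*$ for every choice of $K_1,\dots,K_N$.
\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{(Scope):} The upper bounds do not use the first two conditions in \eqref{eq:cond}. The last condition does not involve $K$. If $\zeta^2\ge L\eta\sigma^2/b$, the lower bounds hold for every choice of sample sizes. Otherwise our examples use $n_i=\infty$.
\end{remark}

\begin{remark}
\textbf{(Origin of the U-Shape):} In \cite{li}, the harm of over-training is attributed to the generalization gap. All the examples behind Theorem~\ref{thm:tight} have $f=F$, so the whole worst-case curve already occurs when this gap is zero. By \eqref{eq:descent} below, each expert in these examples has joint error at most $\Delta e^{-\mu T}+\nu^2/(2\mu)$. The experts reach different parts of a non-convex low-loss set, and their average lies outside it. In particular, these assumptions alone cannot show that merging beats a single expert.
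\end{remark}

For comparison, we restate \cite[Theorem~3]{li} for uniform weights. Let $\bar K$ and $K_{\max}$ be the mean and maximum of the $K_i$. Take $\sigma=\max_i\sigma_i$, $\zeta=\max_i\zeta_i$, $b=\min_ib_i$, $\Delta=\bE(\x_0)$ and $\eta=\sqrt{N/\bar K}$. With $\kappa=2CL$, the bound is
\begin{multline*}
\mathcal B=\frac{8(L+1)\eta^2}{N}\sum_iK_i\frac{\sigma_i^2+3b_i\zeta_i^2}{n_i}
+(2C+1)\Big[\frac{4\Delta}{\eta\bar K}+\frac{4L\sigma^2}{b\eta N}\sum_i\frac1{K_i}\\
+\frac{6\eta^2L^2\sigma^2(\bar K-1)}b+5\eta^2L^2\zeta^2K_{\max}(K_{\max}-1)\Big].
\end{multline*}
The restriction $\eta K_i\le1/(8L)$ is not in the statement of that theorem. It enters through the proof of local stability.

\begin{proposition}\label{prop:compare}
\textbf{(Comparison)} (a) If $K_i\ge2$ and $\eta K_i\le1/(8L)$ for all $i$, then $\mathcal B\ge32\kappa\Delta$. Moreover, the bound on $\E\cE(\xa)$ from Theorem~\ref{thm:upper} with $s=0$ is at most $3\mathcal B/\kappa$.

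(b) Without the restriction on $\eta K_i$, the ratio $\E\cE(\xa)/\mathcal B$ is unbounded, even under Assumptions~\ref{a:smooth}--\ref{a:pl} and with $\eta L\to0$.
\end{proposition}

\subsection{Non-Linear Merging Methods}

Both rules below act on the task vectors $\x_i^K-\x_0$ and add the result to $\x_0$ with unit scale. TIES keeps a fixed positive fraction of the entries of each vector, those of largest magnitude. In each coordinate, it then averages the entries whose sign agrees with that of their sum. DARE keeps each entry independently with a fixed probability $\pi>0$, divides it by $\pi$, and averages the resulting vectors.

\begin{corollary}\label{cor:nonlinear}
Assume \eqref{eq:cond} with uniform weights. For TIES and for DARE, the worst-case expected excess error over $\mathcal C$ after $K$ steps is $\gtrsim\Psi(\eta K)$.
\end{corollary}

Thus the benefit of sparsification discussed in \cite[Corollary~1]{li} is at most a constant factor in the worst case over $\mathcal C$.

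\section{Scaling Laws}\label{sec:laws}

The following laws hold under \eqref{eq:cond}. They describe the worst case, and we report no experiments.

\subsubsection{Impact of Fine-Tuning Steps}
The error decays exponentially until time $T_*$. The separation term then rises linearly to $\kappa R_*$ during a time $1/\mu$, and stays there. Eventually the quadratic drift term dominates.

\subsubsection{Impact of Batch Size and Learning Rate}
At fixed $T$, these two parameters enter only through $\nu$, and $\Psi$ increases with $\nu$. The critical batch size is $b_*=L\eta\sigma^2/\zeta^2$. Below it, the best error scales as $(\eta/b)^{1/(\kappa+1)}$. Above it, the best error is constant up to absolute factors.

\subsubsection{Impact of Number of Tasks}
At fixed $\zeta$, the function $\Psi$ does not depend on $N$. Adding experts gives no worst-case speedup.

\subsubsection{Impact of Dataset Size}
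Sampling error acts like heterogeneity of size $\sigma/\sqrt n$. To isolate this effect, we take identical tasks and impose the PL condition on the population risk.

\begin{corollary}\label{cor:data}
Consider all problems that satisfy Assumptions~\ref{a:smooth} and~\ref{a:coef}, have identical $\mathcal P_i$ and $n_i=n$, and have per-sample gradient variance at most $\sigma^2$ everywhere. Suppose that $F$ is $\mu$-PL, that $F(\x_0)-\inf F\le\Delta$, and that the experts use full-batch gradient descent. If \eqref{eq:cond} holds with $\nu^2=\sigma^2/n$, then for every $N\ge2$,
\[
\inf_{K_1,\dots,K_N}\ \sup_{\text{problems}}\big(\E F(\xa)-\inf F\big)\asymp\Delta^{\frac\kappa{\kappa+1}}\Big(\frac{\sigma^2}{Ln}\Big)^{\frac1{\kappa+1}} .
\]
\end{corollary}

\section{Conclusion}

We determined the worst-case excess error of model merging on smooth PL problems at every common fine-tuning length, and the best error attainable with arbitrary lengths. Three cases are not settled here. We do not give a matching curve for each vector of unequal step counts, our lower bounds require \eqref{eq:cond}, and we do not treat adaptive optimizers or data-dependent weights. Better guarantees for averaging within \eqref{eq:cond} must use structure beyond smoothness, PL and bounded heterogeneity.

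\appendices

\section{Proofs of the Upper Bounds}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:basic}
(a) If $\phi\ge0$ is $L$-smooth, then $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz.

(b) We have $v_i\le4\zeta_i^2$. For deterministic $\x$, also $\nn{\nabla f_i(\x)-\nabla F(\x)}\le2\zeta_i$ and $\nn{\sum_i\lambda_i\nabla f_i(\x)-\nabla F(\x)}\le h$.
\end{lemma}
\begin{IEEEproof}
(a) A gradient step of size $1/L$ shows that $\|\nabla\phi\|^2\le2L\phi$. Hence $\|\nabla\sqrt{\phi+\epsilon}\|\le\sqrt{L/2}$ for all $\epsilon>0$. Let $\epsilon\to0$.

(b) The datasets are independent, and $\nabla f_i$ has coefficient $1-1/N\ge1/2$ in $\nabla f_i-\nabla f$. So at $\x$,
\[
\zeta_i^2\ge\E\|\nabla f_i-\nabla f\|^2\ge\|\nabla F_i-\nabla F\|^2+\tfrac14\E\|\nabla f_i-\nabla F_i\|^2 .
\]
This gives the first two claims and $\|\nabla F_i-\nabla F\|\le\zeta_i$. The vector $\sum_i\lambda_i\nabla f_i-\nabla F$ has mean $\sum_i(\lambda_i-1/N)(\nabla F_i-\nabla F)$ and variance at most $\sum_i\lambda_i^2v_i$. This gives the third.
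\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ref}]
Taking expectations in Assumption~\ref{a:pl} at a deterministic point gives $\|\nabla F\|^2+v\ge2\mu\bE$. So $\phi=\bE-v/(2\mu)$ satisfies $\|\nabla F\|^2\ge2\mu\phi$. With $\rho=1-\mu\eta(2-L\eta)\in[0,1]$, smoothness gives
\[
\phi(\y^{k+1})\le\phi(\y^k)-\eta(1-L\eta/2)\|\nabla F(\y^k)\|^2\le\rho\,\phi(\y^k).
\]
Thus $\bE(\y^s)\le\rho^s\Delta+(1-\rho^s)v/(2\mu)$. Since $1-\rho^s\le2\mu\eta s$, we get \eqref{eq:Os}. Lemma~\ref{lem:basic}(a) for $\bE$ and Minkowski's inequality give \eqref{eq:reduce}. For $s=0$, the PL condition is not used.
\end{IEEEproof}

\subsection{Main Steps}

\textbf{Step 1: Early Deviation (Theorem~\ref{thm:dev}).}
Put $a=1+\eta L$ and $D_k=\nn{\x_i^k-\y^k}$. We have
\[
\x_i^{k+1}-\y^{k+1}=\x_i^k-\y^k-\eta\big(\nabla f_i(\x_i^k)-\nabla f_i(\y^k)\big)-\eta\big(\nabla f_i(\y^k)-\nabla F(\y^k)\big)-\eta\boldsymbol\xi_i^k .
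\]
The last term is orthogonal in $L^2$ to the others. Since $\y^k$ is deterministic, Lemma~\ref{lem:basic}(b) gives $D_{k+1}^2\le(aD_k+2\eta\zeta_i)^2+\eta^2\sigma_i^2/b_i$. For nonnegative numbers, $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$. By induction,
\[
D_k\le2\zeta_i\eta\sum_{j<k}a^j+\Big(\frac{\eta^2\sigma_i^2}{b_i}\sum_{j<k}a^{2j}\Big)^{1/2}.
\]
Finally, $\eta\sum_{j<k}a^j\le a^kt_k$ and $\eta\sum_{j<k}a^{2j}\le a^{2k}t_k$. \hfill$\blacksquare$

\textbf{Step 2: Remaining Path (Theorem~\ref{thm:path}).}
We may assume $\nu_i>0$, by increasing $\zeta_i$ and passing to the limit. Put $U_k=\E[f(\x_i^k)-f_*]$ and $\Gamma_k=\nn{\nabla f(\x_i^k)}$. Since $L\eta\le1$,
\[
-\eta\langle\nabla f,\nabla f_i\rangle+\tfrac{L\eta^2}2\|\nabla f_i\|^2\le-\tfrac\eta2\|\nabla f\|^2+\tfrac\eta2\|\nabla f_i-\nabla f\|^2 .
\]
Assumptions~\ref{a:smooth}--\ref{a:het} therefore give
\begin{equation}\label{eq:descent}
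U_{k+1}\le U_k-\tfrac\eta2(\Gamma_k^2-\nu_i^2).
\end{equation}
The sums in this step run over $s\le k<K_i$. Summing \eqref{eq:descent} gives $\eta\sum\Gamma_k^2\le2U_s+\nu_i^2\tau_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:short}
\eta\sum\Gamma_k\le\sqrt{2U_s\tau_i}+\nu_i\tau_i .
\end{equation}
Now use Assumption~\ref{a:pl}. The quantity $Z_k=(2\mu U_k+\nu_i^2)^{1/2}$ satisfies $\nu_i\le Z_k\le(\Gamma_k^2+\nu_i^2)^{1/2}$. Concavity of the square root and \eqref{eq:descent} give
\[
Z_k-Z_{k+1}\ge\frac{Z_k^2-Z_{k+1}^2}{2Z_k}\ge\frac{\mu\eta}2\Big(\frac{\Gamma_k^2+\nu_i^2}{Z_k}-\frac{2\nu_i^2}{Z_k}\Big)\ge\frac{\mu\eta}2(\Gamma_k-2\nu_i).
\]
Since $Z_s-Z_{K_i}\le Z_s-\nu_i\le\sqrt{2\mu U_s}$, summation yields
\begin{equation}\label{eq:long}
\eta\sum\Gamma_k\le\sqrt{8U_s/\mu}+2\nu_i\tau_i .
\end{equation}
Combine \eqref{eq:short} and \eqref{eq:long} with $\nn{\nabla f_i(\x_i^k)}\le\Gamma_k+\nu_i$. \hfill$\blacksquare$

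\textbf{Step 3: Excess Error (Theorem~\ref{thm:upper}).}
Unrolling the updates gives
\begin{align*}
\y^s-\xa={}&\eta\sum_{k<s}\Big(\sum_i\lambda_i\nabla f_i(\y^k)-\nabla F(\y^k)\Big)+\eta\sum_i\lambda_i\sum_{k<K_i}\boldsymbol\xi_i^k\\
&+\eta\sum_i\lambda_i\sum_{k<s}\big(\nabla f_i(\x_i^k)-\nabla f_i(\y^k)\big)+\eta\sum_i\lambda_i\sum_{s\le k<K_i}\nabla f_i(\x_i^k).
\end{align*}
The first line has norm at most $I_0$, by Lemma~\ref{lem:basic}(b) and the orthogonality of the $\boldsymbol\xi_i^k$. Since $\delta_i(k)$ is nondecreasing, Theorem~\ref{thm:dev} bounds the third term by $\sum_i\lambda_i\delta_i\,\eta L\sum_{k<s}(1+\eta L)^k=I_1$. Lemma~\ref{lem:basic}(a), applied to $f-f_*$ for each dataset, gives
\[
\sqrt{\E[f(\x_i^s)-f_*]}\le\sqrt{\bE(\y^s)}+\sqrt{L/2}\,\nn{\x_i^s-\y^s}\le\sqrt{O_s}+\sqrt{L/2}\,A\delta_i .
\]
So Theorem~\ref{thm:path} bounds the fourth term by $I_2$. Apply \eqref{eq:reduce}. \hfill$\blacksquare$

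\textbf{Step 4: The Upper Bounds in Theorem~\ref{thm:tight}.}
The change of variable $\x\mapsto\sqrt L\x$ replaces $(L,\mu,\eta,\zeta,\sigma)$ by $(1,1/\kappa,\eta L,\zeta/\sqrt L,\sigma/\sqrt L)$ and preserves the claims. So assume $L=1$, and take $c_0\le1/2$. Then
\begin{equation}\label{eq:balance}
R_*=\Delta e^{-2\mu T_*}=\nu^2e^{2T_*},\qquad\eta(1+T_*)\le\tfrac12 .
\end{equation}
Take $s=\min\{K,\lfloor T_*/\eta\rfloor\}$, $t=\eta s$ and $P=\Delta e^{-2\mu t}$. Since $t\le T_*$, we have $\nu^2A^2\le\nu^2e^{2t}\le P$. Lemma~\ref{lem:basic}(b) gives $v,h^2\lesssim\nu^2$. Hence
\[
O_s\le e^{\mu\eta t}P+tv\lesssim P,\qquad I_0\lesssim\nu t+\nu\sqrt T\lesssim\sqrt P+\nu T,\qquad I_1\lesssim\sqrt P .
\]
Put $\tau=\min\{(T-T_*)_+,\kappa\}$. Since $\tau_i\le(T-T_*)_++1$, we also have $I_2\lesssim\sqrt{P(1+\tau)}+\nu T$. Therefore
\[
W(K)\lesssim P(1+\tau)+\nu^2T^2 .
\]
If $T\le T_*$, then $\tau=0$ and $P=\Delta e^{-2\mu T}$. If $T>T_*$, then $P\lesssim R_*\lesssim\Delta e^{-2\mu T}+R_*\tau$, as one sees by separating $T\le T_*+1$ from $T>T_*+1$. This proves $W(K)\lesssim\Psi(T)$. For $K=\lfloor T_*/\eta\rfloor$, \eqref{eq:balance} gives $\Psi(T)\lesssim R_*$. \hfill$\blacksquare$

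\section{Proofs of the Lower Bounds}

We keep the normalization $L=1$, $\mu=1/\kappa$. Absolute constants are chosen in this order: a small $\gamma$; then $B$, $c_1$ and $c_0$; then a large $\tau_0$; and finally a large $\kappa_0\ge\tau_0$.

The plan is as follows. One group of experts moves along a coordinate $p_1$, and the other along $p_2$. The loss has a barrier where both coordinates are positive. No expert meets the barrier, but their average does.

\textbf{Step 1: Two Landscapes.}

\emph{The barrier.} Let $m(x,y)=\gamma x^2y^2/(x^2+y^2)$ for $x,y>0$, and $m=0$ elsewhere. On the quadrant, $\partial_xm=2\gamma xy^4/(x^2+y^2)^2$, and symmetrically for $\partial_ym$. So $m$ is $C^1$ and nondecreasing in each argument. Its Hessian on the quadrant is homogeneous of degree zero and bounded by an absolute multiple of $\gamma$. For $0<x\le y$ we have $\gamma x^2/2\le m\le\gamma x^2$ and $\partial_xm\ge\gamma x/2$. Thus, for small $\gamma$,
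\begin{equation}\label{eq:m}
m\ge\tfrac\gamma2\big(\min\{x,y\}\big)_+^2,\qquad\|\nabla m\|^2\ge\tfrac\gamma4m,\qquad\|\nabla^2m\|\le\tfrac18\ \text{ a.e.}
\end{equation}

\emph{The driver.} This term turns noise in a coordinate $r$ into motion in $p$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a scale $w>0$, let
\[
G(p,r)=\frac{r^2}{16}+\gamma w^2\big[a_1(p/w)\vartheta(r/w)+a_{-1}(p/w)\vartheta(-r/w)\big].
\]
We use two fixed choices of smooth functions $a_{\pm1}$. In both, $a_1'=-1$ on $[0,1]$.
\begin{itemize}
\item \emph{Ratchet:} $a_1$ is $2$-periodic, and $a_{-1}(x)=a_1(x-1)$.
\item \emph{Starter:} $a_1=a_{-1}$ is nonincreasing, and constant on each of $(-\infty,-1]$ and $[2,\infty)$.
\end{itemize}
These functions and their first two derivatives are bounded. Also $\vartheta(x)\lesssim\min\{x^2,|x|\}$ and $|\vartheta'(x)|\lesssim|x|$. Hence, for a small absolute $\gamma\le1/8$ and all $w$,
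\begin{equation}\label{eq:G}
0\le G\le\frac{r^2}8,\qquad\partial_rG=\omega(p,r)\,r\ \text{ with }\ \omega\in\big[\tfrac1{16},\tfrac14\big],\qquad|\partial_pG|\le\frac{|r|}{32},\qquad\|\nabla^2G\|\le\frac14 .
\end{equation}
For a shift $S\ge0$, define
\[
H_0=m(p_1-S,p_2-S)+\frac{(p_1)_-^2+(p_2)_-^2}{16},\qquad H=H_0+G(p_1,r_1)+G(p_2,r_2).
\]
The two summands of $H_0$ are never positive together, so $\|\nabla H_0\|^2\ge\gamma H_0/4$. Using $\|\x+\y\|^2\ge\|\x\|^2/2-\|\y\|^2$ and \eqref{eq:G}, we get
\begin{equation}\label{eq:H}
\|\nabla H\|^2\ge\frac\gamma8H_0+\Big(\frac1{256}-\frac1{1024}\Big)(r_1^2+r_2^2)\ge\frac\gamma8H,\qquad\|\nabla^2H\|\le\frac12\ \text{ a.e.}
\end{equation}

\emph{The drift landscape} is $f^\circ=H$ with the ratchet, $S=0$, $w=\nu/4$ and $\x_0=0$.

\emph{The separation landscape} depends on a parameter $\tau\in[\tau_0,\kappa]$. Put
\[
\varepsilon=\frac{R_*}{4000},\qquad\beta=\sqrt{\frac\varepsilon{4\tau}},\qquad w=\min\{\beta,\nu/4\},\qquad S=2\beta .
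\]
Let $V=0$ on $(-\infty,0]$, and let
\[
V'(p)=\min\big\{\beta,\max\{p/2,\,p-w\}\big\}\qquad\text{for }0\le p\le2\beta+\beta\tau .
\]
After that, $V'$ decreases with slope $-1/8$ until it reaches zero, and then stays zero. So $V''=1$ on $(2w,\beta+w)$, and $V''\in[-1/8,1/2]$ a.e.\ elsewhere. For $\tau_0\ge10$ we have $0\le V\le\beta^2(\tau+10)\le\varepsilon/2$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(Q)=\min\{1,Q_+/\varepsilon\}$. With a fifth coordinate $u$, and with the starter in $H$, let
\[
f^\circ=\Phi(Q)+H,\qquad Q=\frac{\mu u^2}2-\varepsilon-V(p_1)-V(p_2).
\]
The point $\x_0$ has $u=\sqrt{2\Delta/\mu}$ and all other coordinates zero. The slowly decaying coordinate $u$ supplies the PL inequality while $-V$ pushes the experts apart.

\begin{lemma}\label{lem:pl}
Both landscapes satisfy $\min f^\circ=0$, $f^\circ(\x_0)\le\Delta$ and $\|\nabla f^\circ\|^2\ge2\mu f^\circ$ everywhere.
\end{lemma}
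\begin{IEEEproof}
All summands are nonnegative and vanish at the origin, and $\Phi(Q)\le Q_+$. This gives the first two claims. Take $\kappa_0\ge32/\gamma$. Then \eqref{eq:H} gives the third claim for the drift landscape.

For the separation landscape,
\[
(\partial_uf^\circ)^2=\Phi'^2\mu^2u^2\ge2\mu\Phi'^2(Q+\varepsilon)\ge2\mu\Phi+\mu\varepsilon\Phi'^2 .
\]
The last inequality holds because $\Phi=\varepsilon\Phi'^2/2$ for $Q\le\varepsilon$, with $\Phi'=0$ for $Q\le0$, while $\Phi=Q-\varepsilon/2$ and $\Phi'=1$ for $Q\ge\varepsilon$. In the other four coordinates, $\Phi(Q)$ has squared gradient at most $2\beta^2\Phi'^2$. Since $32\mu/\gamma\le1$,
\[
\|\nabla_{p,r}f^\circ\|^2\ge\frac{32\mu}\gamma\Big(\frac12\|\nabla H\|^2-2\beta^2\Phi'^2\Big)\ge2\mu H-\frac{64\mu\beta^2}\gamma\Phi'^2 .
\]
For $\tau_0\ge16/\gamma$ we have $64\beta^2/\gamma\le\varepsilon$. Add the two displays.
\end{IEEEproof}

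\textbf{Step 2: The Tasks.}
Sort the weights in decreasing order, and assign the tasks alternately to groups $\mathcal I_1$ and $\mathcal I_2$. The sizes of the groups differ by at most one. Their weights differ by at most $\max_i\lambda_i\le1/2$, so each has weight at least $1/4$.

Fix a smooth bounded function $\psi_1$ that is the identity on $[-1,1]$ and has $0\le\psi_1'\le1$ and bounded $\psi_1''$. Put $\psi(x)=D\psi_1(x/D)$ for a large $D$. There are two cases.
\begin{itemize}
\item \emph{Heterogeneity case: $\zeta^2\ge\nu^2/2$.} Each $\mathcal P_i$ is a point mass, with loss
\[
f^\circ-\alpha_i\big(\psi(p_1)-\psi(p_2)\big).
\]
Here $\alpha_i=w$ on $\mathcal I_1$, and $\alpha_i=-w|\mathcal I_1|/|\mathcal I_2|\in[-2w,-w]$ on $\mathcal I_2$. The $\alpha_i$ sum to zero. There is no noise, and the squared heterogeneity is at most $8w^2\le\zeta^2$.
\item \emph{Noise case: $\eta\sigma^2/b>\nu^2/2$.} Take $n_i=\infty$. For $i\in\mathcal I_j$ the loss is
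\[
f^\circ-z\,w\sqrt{b/\eta}\,\psi(r_j),\qquad z\text{ uniform on }\{-1,1\}.
\]
There is no heterogeneity, and the per-sample variance is at most $w^2b/\eta\le\sigma^2$.
\end{itemize}
The perturbations are bounded, so adding a common constant makes all losses nonnegative. In both cases $f=F$ equals $f^\circ$ plus that constant. Thus $\cE=f^\circ$, and Lemma~\ref{lem:pl} gives Assumption~\ref{a:pl}.

Choose $D\ge16w\sqrt{b/\eta}$ so large that each perturbation has Hessian norm at most $1/8$. Require also $D\ge2\beta$ for the separation landscape, and $D\ge wT$ for the drift landscape.

\begin{lemma}
Every loss above is $1$-smooth.
\end{lemma}
\begin{IEEEproof}
The gradients are locally Lipschitz, so it suffices to bound the Hessian almost everywhere. For the drift landscape, its norm is at most $1/2+1/8$. For the separation landscape,
\[
\nabla^2[\Phi(Q)]=\Phi'\operatorname{diag}\big(\mu,-V''(p_1),-V''(p_2),0,0\big)+\Phi''\,\nabla Q\nabla Q^{\top}.
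\]
The second matrix is positive semidefinite, and it vanishes unless $0<Q<\varepsilon$. In that range $\mu u^2/2\le3\varepsilon$, so its norm is at most $(6\mu\varepsilon+2\beta^2)/\varepsilon=6\mu+1/(2\tau)\le1/8$. The first matrix has eigenvalues at most $1/8$. Hence the largest eigenvalue of the loss Hessian is at most $1/8+1/8+1/2+1/8<1$.

For the smallest eigenvalue, discard the second matrix and the Hessian of the convex terms $(p_j)_-^2/16$. Suppose that $p_j\in(2w,\beta+w)$. Then, locally, the barrier vanishes, the starter does not depend on $p_j$, and $\psi(p_j)$ is linear. So the row and column of $p_j$ contain only the diagonal entry $-\Phi'\ge-1$. On the remaining coordinates, the first matrix, the barrier, the drivers and the perturbation contribute at least $-1/2-1/8-1/4-1/8=-1$.
\end{IEEEproof}

All these problems therefore belong to $\mathcal C$.

\textbf{Step 3: Motion of One Expert.}
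For an expert in $\mathcal I_j$, call $p_j$ its \emph{own} coordinate and $p_{3-j}$ its \emph{other} coordinate. Write $p^k$ for its own coordinate at step $k$. Put $B=2+1/\gamma$ and $M=\lceil B/\eta\rceil$.

\begin{lemma}\label{lem:motion}
If $c_0$ is small enough, there is an absolute $c_1\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[(i)] The own coordinate stays nonnegative, and the other coordinate stays in $[-16w,0]$.
\item[(ii)] In the drift landscape, let $J=\lfloor K/M\rfloor$. Then $p^K\ge wX$ for some $X\in[0,J]$ that depends only on this expert's run and has $\E X\ge c_1J$.
\item[(iii)] In the separation landscape, $p^{k+1}\ge p^k+\eta\Phi'(Q)V'(p^k)\ge p^k$, and $\Pr(p^M\ge w)\ge c_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The barrier has zero gradient as long as the other coordinate is nonpositive. In the drift landscape, omit the terms with $V'$ below.

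\emph{Heterogeneity case.} By \eqref{eq:G}, $r_1=r_2=0$ at all times, and the drivers exert no force. The other coordinate follows $p\mapsto(1-\eta/8)p-\eta|\alpha_i|\psi'(p)$, so it stays in $[-8|\alpha_i|,0]$. The own coordinate follows $p\mapsto p+\eta\Phi'V'(p)+\eta|\alpha_i|\psi'(p)$. Hence $p^k\ge\min\{\eta kw,D\}$. All claims follow, with $X=J$.

\emph{Noise case.} The other coordinate and its $r$-coordinate stay at zero. The own coordinate follows
\[
p\mapsto p-\eta\,\partial_pG(p,r)+\eta\Phi'V'(p)\qquad\text{while }p\ge0 .
\]
For the starter, $\partial_pG\le0$ everywhere. This gives (i) and the first part of (iii). For the ratchet, $\partial_pG\le0$ at each integer multiple of $w$, and $p\mapsto p-\eta\partial_pG(p,r)$ is increasing by \eqref{eq:G}. So once $p\ge lw$ for an integer $l\ge0$, this remains true. In particular, (i) holds.

It now suffices to show that, in a window of $M$ steps, $p$ reaches the next multiple of $w$ with probability at least $c_1$. For the ratchet we then let $X$ count the successful windows among the first $J$. For the starter we need only the first window.

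The expert's noisy coordinate satisfies
\[
r^{k+1}=(1-\eta\omega_k)r^k+w\sqrt\eta\,Y_k,\qquad\omega_k\in[1/16,1/4].
\]
Here $\omega_k$ is determined by the past, and the $Y_k$ are independent sums of $b$ random signs divided by $\sqrt b$. Indeed, induction gives $|r^k|\le16w\sqrt{b/\eta}\le D$, so that $\psi'(r^k)=1$. It follows that $\E(r^{k+1})^2\le(1-\eta/16)\E(r^k)^2+\eta w^2$. Hence $\E(r^k)^2\le16w^2$ and $\Pr(|r^k|\le8w)\ge3/4$.

Consider a window that starts at step $k$, with $p^k\in[lw,(l+1)w)$. Put $\varsigma=(-1)^l$, so that $a_\varsigma'=-1$ on $[l,l+1]$. Consider the event
\begin{equation}\label{eq:tube}
\Big|\varsigma\sqrt\eta\sum_{t<n}Y_{k+t}-16\eta n\Big|\le1\qquad\text{for all }n\le M .
\end{equation}
We claim that its conditional probability given the past is at least an absolute $c'>0$, for all $\eta\le c_0$ and all $b$. By symmetry we may take $\varsigma=1$. We use the invariance principle for triangular arrays \cite{prok}: for row-wise independent centered variables that satisfy Lindeberg's condition, the polygonal partial-sum process, indexed by accumulated variance, converges weakly to Brownian motion in the uniform topology. The increments $\sqrt\eta Y_k$ have variance $\eta$ and fourth moment at most $3\eta^2$. So the principle applies along every sequence with $\eta\to0$, whatever the values of $b$. The set of paths whose uniform distance from $t\mapsto16t$ on $[0,B+1]$ is less than $1$ is open and has positive Wiener measure, say $2c'$. If no $c_0$ worked, some sequence with $\eta\to0$ would contradict the portmanteau theorem. This proves the claim.

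Suppose that $|r^k|\le8w$ and that \eqref{eq:tube} holds. Unroll the recursion for $\varsigma r^{k+n}$. The weight of the $t$th increment is nondecreasing in $t$ and lies in $[(1-\eta/4)^{n-1-t},1]$. By summation by parts, the deviations in \eqref{eq:tube} contribute at least $-2w$. Therefore, for $1/\eta\le n\le M$,
\[
\varsigma r^{k+n}\ge-8w-2w+16w\eta\sum_{t<n}(1-\eta/4)^t\ge\big(64(1-e^{-1/4})-10\big)w\ge w .
\]
At each such step, $\partial_pG=-\gamma w$ as long as $p\in[lw,(l+1)w]$. There are at least $(B-2)/\eta=1/(\gamma\eta)$ such steps with $n<M$. So $p^{k+M}\ge(l+1)w$, and we may take $c_1=3c'/4$.
\end{IEEEproof}

We shall use the elementary fact that
\begin{equation}\label{eq:rev}
0\le Y\le1\ \text{ and }\ \E Y\ge c\quad\Longrightarrow\quad\Pr(Y\ge c/2)\ge c/2 .
\end{equation}

\textbf{Step 4: The Drift Term.}
Use the drift landscape with $T\ge\tau_0$. Then $J\ge T/(B+1)-1$. Apply \eqref{eq:rev} to $\sum_{i\in\mathcal I_j}\lambda_iX_i/J$, whose mean is at least $c_1/4$. The two groups are independent. So, with probability at least $(c_1/8)^2$, both $p$-coordinates of $\xa$ are at least $w(c_1J/8-16)$. For large $\tau_0$ this is $\gtrsim\nu T$. By \eqref{eq:m},
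\begin{equation}\label{eq:lowdrift}
W(K)\gtrsim\nu^2T^2\qquad\text{for }T\ge\tau_0 .
\end{equation}

\textbf{Step 5: The Separation Term.}
For $0\le x\le1/2$ we have $1-x\ge e^{-x-x^2}$. Also $2\eta\mu^2(T_*+\kappa)\le1$ by \eqref{eq:balance}. Hence
\begin{equation}\label{eq:clock}
\Delta(1-\eta\mu)^{2k}\ge e^{-1}\Delta e^{-2\mu\eta k}\ge e^{-3}R_*\qquad\text{whenever }\eta k\le T_*+\kappa .
\end{equation}
Use the separation landscape. Every expert has $u^{k+1}=(1-\eta\mu\Phi')u^k\ge(1-\eta\mu)u^k>0$. So, whenever $\eta k\le T_*+\tau$,
\begin{equation}\label{eq:u}
\mu(u^k)^2/2\ge e^{-3}R_*\ge192\,\varepsilon ,
\end{equation}
and in particular $\Phi'(Q)=1$.

Call an expert \emph{successful} if $p^M\ge w$. We follow such an expert using Lemma~\ref{lem:motion}(iii), with time measured as $\eta k$.
\begin{enumerate}
\item It has $p\ge w$ by time $B+1$.
\item On $[w,2w]$ we have $V'\ge w/2$. So $p\ge2w$ after a further time at most $3$.
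\item On $[2w,\beta+w]$, each step multiplies $p-w$ by at least $1+\eta$. Since $\beta\le\sqrt{R_*}/4=\nu e^{T_*}/4$, we have $\beta/w\le e^{T_*}$. Also $\ln(1+\eta)\ge\eta/(1+\eta)$. So $p\ge\beta+w$ after a further time at most $(1+\eta)T_*+\eta\le T_*+1$.
\item It then moves with speed at least $\beta$ until time $T_*+\tau$, or until $p\ge2\beta+\beta\tau$.
\end{enumerate}
Call expert $i$ \emph{late} if $\eta K_i\ge T_*+\tau$. Since $p$ never decreases, a late successful expert ends with $p\ge\beta(\tau-B-5)\ge\beta\tau/2$.

Suppose first that the experts that are not late have total weight at most $1/8$. In each group, the weight of the late successful experts then has mean at least $c_1/8$. By \eqref{eq:rev} and independence, with probability at least $(c_1/16)^2$ this weight is at least $c_1/16$ in both groups. On that event, both $p$-coordinates of $\xa$ exceed $S$ by at least
\begin{equation}\label{eq:margin}
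\frac{c_1\beta\tau}{32}-16w-2\beta\ge\frac{c_1\beta\tau}{64},
\end{equation}
because $w\le\beta$ and $\tau_0$ is large. By \eqref{eq:m},
\begin{equation}\label{eq:lowsep}
\E\cE(\xa)\gtrsim\beta^2\tau^2\gtrsim R_*\tau .
\end{equation}

Suppose instead that the experts that are not late have total weight more than $1/8$. All $u$-coordinates are positive, so \eqref{eq:u} shows that $\xa$ has $\mu u^2/2\ge192\varepsilon/64=3\varepsilon$. Then $Q\ge\varepsilon$, and $\cE(\xa)\ge\varepsilon/2\gtrsim R_*$.

The problem with $\tau=\tau_0$ does not depend on $K_1,\dots,K_N$. The two cases together prove the lower bound in Theorem~\ref{thm:tight}(b).

\textbf{Step 6: Completion of Theorem~\ref{thm:tight}(a).}
Let every loss be $\mu u^2/2$, with initial value $\Delta$. By \eqref{eq:clock},
\begin{equation}\label{eq:lowopt}
W(K)\gtrsim\Delta e^{-2\mu T}\qquad\text{for }T\le T_*+\kappa .
\end{equation}
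Put $\tau=\min\{(T-T_*)_+,\kappa\}$. We check that each term of $\Psi(T)$ is $\lesssim W(K)$.
\begin{itemize}
\item \emph{Separation.} If $\tau\ge\tau_0$, all experts are late and \eqref{eq:lowsep} applies. Otherwise $T\le T_*+\kappa$ and $R_*\tau\lesssim\Delta e^{-2\mu T}$, so \eqref{eq:lowopt} applies.
\item \emph{Under-training.} If $T\le T_*+\kappa$, use \eqref{eq:lowopt}. Otherwise this term is smaller than the separation term.
\item \emph{Drift.} If $T\ge\tau_0$, use \eqref{eq:lowdrift}. Otherwise $\nu^2T^2\lesssim\Delta\lesssim\Delta e^{-2\mu T}$, so \eqref{eq:lowopt} applies. \hfill$\blacksquare$
\end{itemize}

\section{Proofs of the Consequences}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:compare}]
(a) Here $L$ is general. Put $X=L\eta^2\bar K\sigma^2/b$ and $Y=L\zeta^2\eta^2K_{\max}^2$. From $2C=\kappa/L$, $\eta\bar K\le1/(8L)$ and $K_i\ge2$, we get
\[
\mathcal B\ge\kappa\big(32\Delta+3X+\tfrac52Y\big).
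\]
Apply Theorem~\ref{thm:upper} with $s=0$, so that $O_0=\Delta$ and $\delta_i=0$. Since $L\tau_i\le1/8$, we have $\nu_i\tau_i\le\zeta\eta K_{\max}+\eta\sigma\sqrt{K_i/(8b)}$. By Jensen's inequality, the bound on $\sqrt{\E\cE(\xa)}$ is at most
\[
\big(1+2^{-1/2}\big)\sqrt\Delta+\big(2^{-1/2}+\tfrac34\big)\sqrt X+3\sqrt{Y/2}.
\]
By Cauchy--Schwarz, its square is at most $(0.1+0.8+1.8)(32\Delta+3X+\frac52Y)\le3\mathcal B/\kappa$.

(b) Fix $L=\Delta=1$ and $\kappa\ge\max\{\kappa_0,3\}$. Let $K_i=N^3$, so that $\eta=1/N$. Take $\zeta=\sigma=N^{-3}$, $b_i=1$ and $n_i=2$. Then $\mathcal B\lesssim\kappa N^{-2}$. For large $N$, \eqref{eq:cond} holds and we are in the heterogeneity case, which allows these sample sizes. The problem of Theorem~\ref{thm:tight}(b) has initial error at most $1$ and $\E\cE(\xa)\gtrsim N^{-6/(\kappa+1)}$. Let $N\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:nonlinear}]
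\emph{TIES.} Add enough unused coordinates that trimming removes only zeros. In the quadratic example all task vectors are equal, so TIES returns $\xa$. On the events used for \eqref{eq:lowdrift} and \eqref{eq:lowsep}, both $p$-coordinates of $\xa$ are positive. TIES then averages only the positive entries in these coordinates, which gives values at least as large. Since $f^\circ\ge m(p_1-S,p_2-S)$ and $m$ is nondecreasing in each argument, both estimates persist. Step~6 applies unchanged.

\emph{DARE.} Given a problem in $\mathcal C$, replace each coordinate by a block of $d$ coordinates. Let the columns of $U$ be the normalized indicators of the blocks. Use the losses $\ell(U^\top\x;z)$ and the starting point $U\x_0$. Since $U^\top U=I$, the new problem lies in $\mathcal C$, and its experts are $U\x_i^K$. After applying $U^\top$, the effect of DARE is to multiply each entry of each original task vector by a mean of $d$ independent Bernoulli$(\pi)$ variables, divided by $\pi$. These factors tend to $1$ in probability as $d\to\infty$. By Fatou's lemma, the worst-case error of DARE is at least $W(K)$.
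\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:data}]
Normalize $L=1$. For the upper bound, take $K_i=K=\lfloor T_*/\eta\rfloor$. The PL condition for $F$ gives $F(\y^K)-\inf F\le(1-\mu\eta(2-\eta))^K\Delta\lesssim R_*$. We have $\nn{\nabla f_i(\y^k)-\nabla F(\y^k)}\le\nu$. So the recursion in the proof of Theorem~\ref{thm:dev}, with no noise and with $\nu$ in place of $2\zeta_i$, gives $\nn{\x_i^K-\y^K}\le\nu e^{T_*}=\sqrt{R_*}$. Apply Lemma~\ref{lem:basic}(a) to $F-\inf F$.

For the lower bound, take the separation landscape with $\tau=\tau_0$. Give all tasks the loss
\[
f^\circ-2w\sqrt n\,z\big(\psi(p_1)-\psi(p_2)\big)+\text{const},\qquad z\text{ uniform on }\{-1,1\}.
\]
For large $D$ and a large constant, this loss is $1$-smooth and nonnegative as before. Its gradient variance is at most $8w^2n\le\sigma^2$, and $F-\inf F=f^\circ$. Expert $i$ follows the dynamics of the heterogeneity case with $\alpha_i=2w\sqrt n\,\bar z_i$, where $\bar z_i$ is the mean of its sample.

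The $\alpha_i$ are independent and symmetric, with $\E\alpha_i^2=4w^2$ and $\E\alpha_i^4\le3(4w^2)^2$. By the Paley--Zygmund inequality, each of the events $\alpha_i\ge w$ and $\alpha_i\le-w$ has probability at least $3/32$. Call $i\in\mathcal I_1$ successful on the first event, and $i\in\mathcal I_2$ on the second. Step~5 then applies with $c_1=3/32$ and one change: the $p$-coordinates of expert $i$ are now bounded below by $-8|\alpha_i|$ instead of $-16w$.

Put $c''=(c_1/16)^2$. By Markov's inequality, $\sum_i\lambda_i|\alpha_i|\le4w/c''$ outside an event of probability $c''/2$. So, with probability at least $c''/2$, the margin in \eqref{eq:margin} holds with $32w/c''$ in place of $16w$. A larger absolute $\tau_0$ absorbs this change. The second case of Step~5 is unaffected. Hence $\E F(\xa)-\inf F\gtrsim R_*$ for all $K_1,\dots,K_N$.
\end{IEEEproof}

\end{document}
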